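\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lworst}{\mathcal{L}_{\mathrm{worst}}}
\newcommand{\Lavg}{\mathcal{L}_{\mathrm{avg}}}

\title{Damping the Square Root:\\ A Short Proof of the QuIP Quantization Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the error guarantee for QuIP, the weight quantization method of Chee, Cai, Kuleshov and De Sa. Their end-to-end theorem says that, after random Kronecker rotations, adaptive rounding to $b$ bits with high probability needs no clipping and has loss $\tilde{\mathcal O}(\tr(H^{1/2})^2\|W\|_F^2/(n^24^b))$. We give a short proof in two steps: (1)~the LDL decomposition of $I+\alpha H^{1/2}$ controls the range and the loss through one matrix inequality; (2)~one moment inequality handles both the rotations and the rounding noise. The proof covers every $b\ge1$ and allows singular $H$. It also shows that the convex program in the algorithm can be replaced by a formula. Finally, we recover three of the four cases of their optimality theorem for LDLQ, and show that the fourth is false as stated.
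\end{abstract}

\section{Introduction}

A trained language model is often compressed by rounding its weights one layer at a time. Given weights $W\in\R^{m\times n}$ and the second moment matrix $H\succeq0$ of the layer's inputs, one looks for a low-precision $\hat W$ with small proxy loss
\[
 \ell(\hat W)=\tr\big((\hat W-W)H(\hat W-W)^T\big).
\]
QuIP~\cite{quip} rotates $W$ and $H$ at random and then rounds the columns in order, feeding each rounding error into the later columns. Feedback lowers the loss, but it can push a weight off the end of a finite grid. The end-to-end theorem of Chee et al.~\cite[Theorem~7]{quip} resolves this conflict. If the feedback is chosen by a certain convex program, then with probability at least $1-\delta$ nothing leaves the $b$-bit grid and
\begin{equation}\label{eq:goal}
 \ell(\hat W)=\tilde{\mathcal O}\Big(\frac{1}{n^24^b}\tr(H^{1/2})^2\,\|W\|_F^2\Big).
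\end{equation}
Here $\tilde{\mathcal O}$ hides a polynomial in $\log(mn/\delta)$.

We reprove this theorem for the same algorithm. The idea is to compare the program's solution with the ordinary LDL feedback of a different matrix, the \emph{damped square root} $I+\alpha H^{1/2}$. The identity term keeps the feedback small, and the square root produces the trace in~\eqref{eq:goal}. Both facts follow from the observation that an LDL pivot is at most the corresponding diagonal entry. What remains is to bound some quadratic forms in random vectors, and a single application of Markov's inequality serves for all of them.

\textbf{Contributions.} (1)~We give an explicit feasible point of the convex program, with a three-line analysis (Section~\ref{sec:round}). (2)~We deduce~\eqref{eq:goal} with explicit constants, without a covariance recurrence, concentration of measure on the sphere, or bounds on eigenvector entries (Sections~\ref{sec:flat} and~\ref{sec:main}). (3)~We sharpen the logarithmic factor, and we reprove and correct the results of~\cite{quip} on the optimality of LDLQ (Section~\ref{sec:further}). The proof of~\eqref{eq:goal} does not depend on this last section.

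\section{Related Work}

\textbf{The original proof.}
Chee et al.~\cite{quip} obtain~\eqref{eq:goal} from their Lemmas~5 and~9--13 and Theorems~14 and~15. They build a feasible point from the triangular part of $H^{1/2}$, and analyze it by induction on the covariance of a Gaussian recurrence with two tuned parameters. The rotations are treated by concentration of Lipschitz functions on the sphere, and the rounding noise by a separate argument. The algorithm, the program, the error identity~\eqref{eq:error}, the use of Hoeffding's lemma and the insight that the diagonal of $H^{1/2}$ matters are all theirs.

\textbf{Later bounds in the same framework.}
QuIP\#~\cite{quipsharp} replaces the recurrence by a direct matrix calculation, again with the triangular part of $H^{1/2}$. That calculation bounds the unconstrained LDL trace and does not address clipping. OptRot~\cite{optrot} studies the constrained program. It takes the spectral bound from~\cite{quip}, and gives another feasible point with a bound of order $\tr(H)$.

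\textbf{Damped OPTQ.}
OPTQ~\cite{optq} factors $H+\lambda I$. Zhang et al.~\cite{zhang} and George and Saab~\cite{george} show that this damping, combined with stochastic rounding, controls the size of the alphabet. The bound of George and Saab on quadratic forms in terms of the largest pivot is a probabilistic counterpart of our inequality~\eqref{eq:key}, and is its closest precedent. A covariance bound of the same shape holds for the Gram--Schmidt Walk design~\cite{gsw}. Our step is to apply such an inequality to $I+\alpha H^{1/2}$, which we have not seen done before.

\textbf{Moments of tensor products.}
Lemma~\ref{lem:flat} is a standard use of Minkowski's inequality, familiar from hypercontractivity and from the analysis of tensor sketches~\cite{ahle}. We claim no novelty for it, or for Lemma~\ref{lem:examples}.

\section{The Short Proof: Feedback Step}\label{sec:round}

This section describes the rounding procedure and gives the deterministic half of the proof. Throughout, we exclude the trivial cases $W=0$ and $H=0$.

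\subsection{Rounding With Linear Feedback}

Let $\Q$ be stochastic rounding to an infinite grid of spacing $\Delta$. It sends a number $z$ to one of the two neighboring grid points, using fresh randomness, so that $\E\,\Q(z)=z$. Given a unit upper triangular matrix $R$, we round $X\in\R^{m\times n}$ by
\begin{equation}\label{eq:round}
 \hat X=\Q(Z),\qquad Z=X+(X-\hat X)(R^{-1}-I).
\end{equation}
Since $R^{-1}-I$ is strictly upper triangular, this defines $Z$ and $\hat X$ one column at a time. Let $\eta=(\hat X-Z)/\Delta$ be the rounding noise. Then $\Delta\eta=(\hat X-X)R^{-1}$, and so
\begin{equation}\label{eq:error}
 \hat X-X=\Delta\,\eta R,\qquad Z-X=\Delta\,\eta(R-I).
\end{equation}
The first quantity determines the loss, and the second determines whether we stay in range. Chee et al.\ balance the two with a parameter $c>0$:
\begin{equation}\label{eq:program}
 \text{minimize }\tr(HR^TR)\text{ over unit upper triangular }R
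 \text{ with }\|Re_j\|^2\le1+c\text{ for all }j.
\end{equation}
The feasible set is compact and contains $I$, so a minimizer exists. Because $R_{jj}=1$, the constraint is equivalent to $\|(R-I)e_j\|^2\le c$.

\subsection{The Damped Square Root: An Explicit Feasible Point}

Every $B\succeq0$ has an LDL decomposition $B=TDT^T$, with $T$ unit upper triangular and $D\succeq0$ diagonal. For any such product,
\begin{equation}\label{eq:pivot}
 B_{jj}=\sum_kT_{jk}^2D_{kk}\ \ge\ D_{jj}.
\end{equation}

\begin{lemma}\label{lem:root}
Let $H\succeq0$ and $c,h>0$, and suppose that every diagonal entry of $H^{1/2}$ is at most $h$. Let $TDT^T$ be the LDL decomposition of $B=I+(c/h)H^{1/2}$. Then $R=T^{-1}$ is feasible for~\eqref{eq:program}, and
\[
 \tr(HR^TR)\le(1+1/c)\,h\tr(H^{1/2}).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:pivot}, $0<D_{jj}\le B_{jj}\le1+c$. Therefore
\begin{equation}\label{eq:key}
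 R^TR\ \preceq\ (1+c)\,R^TD^{-1}R\ =\ (1+c)\,B^{-1}.
\end{equation}
Since $B^{-1}\preceq I$, the matrix $R$ is feasible. If $s_1,\dots,s_n$ are the eigenvalues of $H^{1/2}$, then~\eqref{eq:key} also gives
\[
 \tr(HR^TR)\le(1+c)\sum_i\frac{s_i^2}{1+cs_i/h}\le(1+c)\,\frac hc\sum_is_i.\qedhere
\]
\end{proof}

\textbf{Remarks.} The lemma gives more than the program requires: the whole operator norm satisfies $\|R\|^2\le1+c$. We never invert $H$, so singular matrices need no separate treatment.

\section{The Short Proof: Concentration Step}\label{sec:flat}

We next isolate the one property that the rotations and the rounding noise have in common. Fix an integer $r\ge1$. Matrices are regarded as vectors with the Frobenius inner product.

\begin{definition}
A random vector $x$ is \emph{$K$-flat} if $\E\ip xu^{2r}\le K^r$ for every fixed unit vector $u$.
\end{definition}

\begin{lemma}\label{lem:flat}
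If $x$ is $K$-flat and $A\succeq0$ is fixed, then
\begin{equation}\label{eq:tail}
 \Prob\big(x^TAx>\ee K\tr A\big)\le\ee^{-r}.
\end{equation}
If also $y$ is $K'$-flat and independent of $x$, then $x\otimes y$ is $KK'$-flat.
\end{lemma}

\begin{proof}
Diagonalize $A$ to write $x^TAx=\sum_i\lambda_i\ip x{u_i}^2$. The triangle inequality in $L^r$ gives $\E(x^TAx)^r\le(K\tr A)^r$, and Markov's inequality gives~\eqref{eq:tail}. The inner product of $x\otimes y$ with a unit vector has the form $x^TMy$ with $\|M\|_F=1$. Condition on $y$, and then apply the moment bound just proved to $y$:
\[
 \E(x^TMy)^{2r}\le K^r\,\E(y^TM^TMy)^r\le(KK')^r.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:examples}
A uniformly random unit vector in $\R^p$ is $(r/p)$-flat. For fixed $X$ and $R$, the noise $\eta$ of~\eqref{eq:round} is $r$-flat.
\end{lemma}

\begin{proof}
A standard Gaussian vector $g$ is a uniform unit vector $x$ times the independent length $\|g\|$. So for unit $u$, using the AM--GM inequality in the numerator,
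\[
 \E\ip xu^{2r}=\frac{\E\ip gu^{2r}}{\E\|g\|^{2r}}
 =\frac{1\cdot3\cdots(2r-1)}{p(p+2)\cdots(p+2r-2)}\le\Big(\frac rp\Big)^r.
\]
Given the earlier roundings, each entry of $\eta$ has mean zero and lies in an interval of length one. Hoeffding's lemma~\cite{hoeffding} says that such a variable $\xi$ has $\E\,\ee^{t\xi}\le\ee^{t^2/8}$ for all real $t$. Applying it entry by entry gives
\begin{equation}\label{eq:mgf}
 \E\exp\ip\eta u\le\exp(\|u\|^2/8)\qquad\text{for all }u.
\end{equation}
For unit $u$, the Chernoff bound then gives $\Prob(\ip\eta u^2>t)\le2\ee^{-2t}$. Integrating against $rt^{r-1}\,dt$ yields $\E\ip\eta u^{2r}\le2\,r!/2^r\le r^r$.
\end{proof}

\section{The Guarantee on a Finite Grid}\label{sec:main}

Algorithm~\ref{alg} is the procedure analyzed in~\cite[Theorem~7]{quip}. The only difference is one of notation: we rescale the grid, where they rescale the weights. Put $N=2^b-1$ and $\Delta=2\rho/N$, and let $\Q$ round to $-\rho+\Delta\Z$. Exactly $2^b$ grid points lie in $[-\rho,\rho]$, including both endpoints.

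\begin{algorithm}[ht]
\caption{QuIP with constrained feedback (Chee et al.~\cite{quip})}\label{alg}
\begin{algorithmic}[1]
\Require $W\in\R^{m\times n}$, $H\succeq0$, $b\ge1$, $c>0$, $\rho>0$, factorizations $m=p_1p_2$ and $n=p_3p_4$
\State draw independent uniformly random orthogonal matrices $U_k\in\R^{p_k\times p_k}$, $k=1,\dots,4$
\State $U\gets U_1\otimes U_2$;\quad $V\gets U_3\otimes U_4$;\quad $X\gets UWV$;\quad $\tilde H\gets V^THV$
\State clamp the entries of $X$ to $[-\rho,\rho]$
\State $R\gets$ a minimizer of~\eqref{eq:program} for $\tilde H$
\State compute $\hat X$ by~\eqref{eq:round}, clamping each output of $\Q$ to $[-\rho,\rho]$
\State \Return $\hat W=U^T\hat XV^T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~7]{quip}}, with explicit constants]\label{thm:main}
Let $0<\delta<1$ and $r=\lceil\log(4mn/\delta)\rceil$. Run Algorithm~\ref{alg} with
\[
 \rho^2=\frac{4\ee r^4\|W\|_F^2}{mn},\qquad c=\frac{N^2}{16\ee r}.
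\]
With probability at least $1-\delta$, no clamp changes any value, and
\begin{equation}\label{eq:main}
 \ell(\hat W)\le16\ee^3r^7\Big(1+\frac{16\ee r}{N^2}\Big)\frac{\tr(H^{1/2})^2\,\|W\|_F^2}{n^2N^2}.
\end{equation}
Since $N^2\ge4^b/4$, this implies~\eqref{eq:goal}.
\end{theorem}

\begin{proof}
First run the algorithm without its clamps. Let $u_i$ be row $i$ of $U$, and let $v_j$ be column $j$ of $V$. Each is a Kronecker product of two independent uniform unit vectors. By Lemmas~\ref{lem:flat} and~\ref{lem:examples}, $v_j$ is $(r^2/n)$-flat and $u_i\otimes v_j$ is $(r^4/mn)$-flat. Conditionally on $U$, $V$ and $R$, the noise $\eta$ is $r$-flat. So by~\eqref{eq:error} and~\eqref{eq:tail}, each of the following bounds fails with probability at most $\ee^{-r}$:
\begin{alignat}{2}
 X_{ij}^2&=\ip{u_i\otimes v_j}{W}^2&&\le\ee r^4\|W\|_F^2/(mn)=\rho^2/4,\label{eq:a}\\
 (Z-X)_{ij}^2&=\Delta^2\big(e_i^T\eta(R-I)e_j\big)^2&&\le\Delta^2\ee rc=\rho^2/4,\label{eq:b}\\
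 (\tilde H^{1/2})_{jj}&=v_j^TH^{1/2}v_j&&\le\ee r^2\tr(H^{1/2})/n=:h,\label{eq:c}\\
 \ell(\hat W)&=\Delta^2\tr(\eta R\tilde HR^T\eta^T)&&\le\Delta^2\ee rm\tr(\tilde HR^TR).\label{eq:d}
\end{alignat}
Here~\eqref{eq:b} uses the constraint $\|(R-I)e_j\|^2\le c$, and~\eqref{eq:d} takes $A=I_m\otimes R\tilde HR^T$. There are $2mn+n+1\le4mn$ bounds, so all of them hold with probability at least $1-\delta$. Suppose that they do.

By~\eqref{eq:a} and~\eqref{eq:b}, all entries of $X$ and $Z$ lie in $[-\rho,\rho]$. So do the entries of $\hat X=\Q(Z)$, because $\pm\rho$ are grid points. The run with clamps and the same random choices is therefore identical to this one.

By~\eqref{eq:c}, Lemma~\ref{lem:root} applies to $\tilde H$. As $R$ is a minimizer and $\tr(\tilde H^{1/2})=\tr(H^{1/2})$, inequality~\eqref{eq:d} gives
\[
 \ell(\hat W)\le\frac{4\rho^2}{N^2}\cdot\ee rm\cdot(1+1/c)\,h\tr(H^{1/2}).
\]
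Substituting the values of $\rho$, $c$ and $h$ gives~\eqref{eq:main}.
\end{proof}

\textbf{Remarks.} Minimality of $R$ was used only to compare it with the matrix of Lemma~\ref{lem:root}. The theorem therefore still holds if the algorithm uses that matrix directly, computed from $\tilde H$ with $h=\max_j(\tilde H^{1/2})_{jj}$. One matrix square root and one LDL decomposition then replace the convex solver.

\section{Refinements and Further Consequences}\label{sec:further}

\subsection{The Logarithmic Factor}

For fixed $b$, the factor hidden in~\eqref{eq:goal} by our proof is $O(r^8)$. This is also what the lemmas of~\cite{quip} give. Their supplementary Theorem~15 displays a sixth power, but it bounds $mn\max_{ij}X_{ij}^2/\|W\|_F^2$ by a squared logarithm, whereas their Lemma~5 with two factors supplies a fourth power. One more standard inequality improves the power to seven for all $b$, and to six when $4^b\ge r$. We do not obtain a sixth power for all $b$.

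\begin{corollary}
Let $\kappa=\min(1,r^2/m)$. With $\rho^2=4\ee\kappa r^2\|W\|_F^2/n$, Theorem~\ref{thm:main} holds with $32\ee^2r^6$ in place of $16\ee^3r^7$.
\end{corollary}

\begin{proof}
The unit vector $u_i$ is also $1$-flat, hence $\kappa$-flat. So $X_{ij}^2\le\rho^2/4$ still fails with probability at most $\ee^{-r}$. The bounds~\eqref{eq:b} and~\eqref{eq:c} are unchanged. By~\cite[Theorem~1]{hkz}, a vector $\eta$ satisfying~\eqref{eq:mgf} obeys, for fixed $A\succeq0$,
\[
 \ip\eta{A\eta}\le\tfrac14\Big(\tr A+2\sqrt{r\tr(A^2)}+2r\|A\|\Big)
\]
with probability at least $1-\ee^{-r}$. For $A=I_m\otimes G$ with $G\succeq0$, the right side is at most $\frac14(m+2\sqrt{rm}+2r)\tr G\le(m+r)\tr G$. So $m+r$ may replace $\ee rm$ in~\eqref{eq:d}. Conclude as before, using $\kappa(m+r)\le2r^2$.
\end{proof}

\subsection{LDLQ: The Trace Bound and Optimality}

Now let $H=TDT^T$ be an LDL decomposition of $H$ itself. The method LDLQ of~\cite{quip} is~\eqref{eq:round} with $R=T^{-1}$. For any unit upper triangular $R$, put $G=RHR^T=(RT)D(RT)^T$. By~\eqref{eq:pivot},
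\begin{equation}\label{eq:opt}
 \tr G\ge\tr D,\qquad\text{and }G=D\text{ for LDLQ}.
\end{equation}
Following~\cite{quip}, call $H$ \emph{$\mu$-incoherent} if it has an orthonormal eigenbasis whose entries are at most $\mu/\sqrt n$ in absolute value.

\begin{corollary}[{\cite[Lemma~2]{quip}}]
If $H$ is $\mu$-incoherent, then $\tr D\le\mu^2\tr(H^{1/2})^2/n$.
\end{corollary}

\begin{proof}
Expanding in the eigenbasis shows that Lemma~\ref{lem:root} applies with $h=\mu^2\tr(H^{1/2})/n$. By~\eqref{eq:opt}, $\tr D\le(1+1/c)h\tr(H^{1/2})$. Let $c\to\infty$.
\end{proof}

Next, round $X=W$ to the integers, with $\Q$ either nearest or stochastic rounding. Let $\Lworst(R)$ be the supremum over $W$ of the expected loss. Let $\Lavg(R)$ be the expected loss when $W$ is uniform on $[0,1]^{m\times n}$. Theorem~1 of~\cite{quip} asserts that LDLQ minimizes both quantities for both kinds of rounding. Three of these four cases follow quickly from~\eqref{eq:opt}.

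\begin{theorem}
LDLQ minimizes $\Lavg$, with value $\frac m{12}\tr D$ for nearest rounding and $\frac m6\tr D$ for stochastic rounding. For nearest rounding it also minimizes $\Lworst$, with value $\frac m4\tr D$.
\end{theorem}

\begin{proof}
Rows do not interact, so take $m=1$. The loss is $\eta G\eta^T$ by~\eqref{eq:error}. In the average case, the fractional part of $Z_k$ is uniform given the earlier weights and roundings. So $\eta_k$ has conditional mean zero and conditional variance $\sigma^2$, where $\sigma^2=1/12$ for nearest rounding and $\sigma^2=\int_0^1t(1-t)\,dt=1/6$ for stochastic rounding. Hence $\Lavg=\sigma^2\tr G$.

For nearest rounding, $\eta$ lies in the cube $[-\frac12,\frac12]^n$. Every interior point $\xi$ occurs: for $W=-\xi R$, the solution of~\eqref{eq:round} is $Z=-\xi$, $\hat X=0$. So $\Lworst$ is the maximum of $\xi G\xi^T$ over the cube. Averaging over the vertices shows that this is at least $\frac14\tr G$, and equality holds if $G$ is diagonal. Now apply~\eqref{eq:opt}.
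\end{proof}

\textbf{A counterexample to the fourth case.}
Take stochastic rounding, $m=1$, $n=2$, and
\[
 T=\begin{pmatrix}1&1/4\\0&1\end{pmatrix},\qquad H=TT^T,\qquad
 R^{-1}=\begin{pmatrix}1&a\\0&1\end{pmatrix},\qquad0\le a\le\tfrac12.
\]
The expected loss is $\big(1+(\frac14-a)^2\big)\E\eta_1^2+\E\eta_2^2$. If $W_1$ has fractional part $t$, then $\E\eta_1^2=t(1-t)$. The input $Z_2=W_2-a\eta_1$ takes two values a distance $a$ apart, with probabilities $1-t$ and $t$. Let $d_0$ and $d_1$ be their distances to $\Z+\frac12$. Then $d_0+d_1\ge a$, and so by Cauchy--Schwarz,
\[
 \E\eta_2^2=\tfrac14-(1-t)d_0^2-td_1^2\le\tfrac14-t(1-t)a^2,
\]
with equality at $W_2=\frac12$. Therefore
\[
 \Lworst=\max_{0\le t\le1}\Big[\frac14+t(1-t)\Big(\frac{17}{16}-\frac a2\Big)\Big]=\frac{33-8a}{64}.
\]
LDLQ has $a=\frac14$ and worst-case loss $31/64$, while $a=\frac12$ achieves $29/64$. So in this case LDLQ is not optimal, and its loss is not the asserted value $\frac14\tr D=32/64$. The upper bound $\Lworst\le\frac m4\tr D$ for LDLQ remains true in general, since the entries of $\eta$ are uncorrelated with mean zero and variance at most $\frac14$.

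\section{Conclusion}

The finite-grid guarantee for QuIP follows from (1)~a bound on the pivots of $I+\alpha H^{1/2}$ and (2)~one moment inequality for quadratic forms. The first step also gives an explicit feedback matrix that attains the guarantee. As in~\cite{quip}, the result concerns stochastic rounding with constrained feedback. It does not cover the clamped nearest rounding that is used in practice.

\end{document}
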